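# An Approximation Scheme for Minimizing a Class of Quasi-Concave Functions of Unbounded Rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

Approximation schemes for quasi-concave minimization usually require the objective to depend on a constant number of linear forms. We show that the linear forms can be replaced by polynomials of constant degree. Let $f$ be a function of $k$ polynomials of degree $d$ in $n$ variables. Suppose that on the whole nonnegative orthant $f$ is continuous, nonnegative, increasing and quasi-concave, with $f(\alpha x)\le\alpha^c f(x)$ for $\alpha\ge1$. Then a $(1+\epsilon)$-optimal vertex of any polytope in the orthant is found by minimizing $(n\log 2R)^{O(k^7d^4c^2/\epsilon^2)}$ linear functions, where $R$ bounds the ratio of nonzero vertex coordinates. These functions are normals to level sets of $f$ at sparse points, shifted by a small enough amount into the interior.

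In particular, every polynomial of fixed degree that is nonnegative and quasi-concave on the orthant has a polynomial time approximation scheme (PTAS), whatever its rank, over rational polytopes in the orthant that admit efficient linear optimization. For homogeneous polynomials with nonnegative coefficients the exponent improves to $O(d^2/\epsilon)$. The orders $c^2/\epsilon^2$ and $d^2/\epsilon$ are optimal in the linear optimization oracle model, and no fully polynomial scheme exists unless P = NP. Our main tool is a dimension-free Carathéodory theorem for polynomial maps.

**Key words:** quasi-concave programming; approximation schemes; Carathéodory's theorem; Lorentzian polynomials; oracle complexity.

## 1 Introduction

We study when the ability to minimize linear functions over a set is enough to approximately minimize a quasi-concave function over it. Such objectives model economies of scale, multiplicative costs and measures of spread. Some restriction on them is unavoidable, since a general concave function cannot be minimized over the hypercube within any factor unless P = NP [18]. We begin with two definitions.

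**Definition 1.1** *A function $f$ on a convex set is* quasi-concave *if each set $\{x \mid f(x)\ge\lambda\}$ is convex.*

**Definition 1.2** *A function $f$ has* degree-$d$ rank *at most $k$ if*
$$f(x)=g(h_1(x),\dots,h_k(x))$$
*for some real polynomials $h_1,\dots,h_k$ of degree at most $d$ and some function $g$.*

The degree-1 rank is the usual rank of global optimization. A similar notion is used in higher-order Fourier analysis [13]. We place no condition on $g$ or on the coefficients of the $h_j$. The following functions are quasi-concave on $\mathbb R^n_+$, and their usual rank can be as large as $n$.

1. The form $x^TQx$, where $Q$ is symmetric, entrywise nonnegative and has one positive eigenvalue. Its degree-2 rank is one.
2. The volume of $x_1K_1+\dots+x_nK_n$ for convex bodies $K_i\subset\mathbb R^d$, and more generally any Lorentzian polynomial of degree $d$ [7]. Its degree-$d$ rank is one.
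3. The function $a^Tx-\|Bx\|_2$. Its degree-2 rank is at most two.

Kern and Woeginger [16] gave a fully polynomial time approximation scheme (FPTAS) for a product of two linear functions. Kelner and Nikolova [15] treated constant rank under a Lipschitz condition. Goyal and Ravi [12] obtained an FPTAS for constant rank under monotonicity and a growth condition. Their algorithm minimizes gradients of the objective taken at polynomially many points, and they asked whether this search extends to other non-convex problems. Mittal and Schulz [18] used approximate Pareto sets (see also [10]) to show that quasi-concavity can be dropped at constant rank. All these methods work in the low-dimensional image of the feasible set, and their running time bounds are exponential in the rank.

For polynomials of unbounded rank, sampling gives additive guarantees. De Klerk, Laurent and Parrilo [8] give a PTAS in this sense over the simplex. Barman [3], Deligkas et al. [9] and Bernasconi et al. [5] allow further constraints, in general in quasi-polynomial time. The error is measured against the size of the coefficients or the range of the polynomial. Either can be exponentially larger than the optimum, so these results give no approximation ratio.

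Sampling gives relative guarantees in some structured cases. Inaba, Katoh and Imai [14] approximate the variance of a point set through the mean of a small sample. Spectral sparsification [4] and its extension by Saunderson [22] give sparse approximations in cones with a small barrier parameter. Such results offer a route to sparse tangent points for hyperbolic polynomials, including the first example above. We are not aware of an earlier approximation scheme for general nonnegative quasi-concave polynomials, or for the larger class below.

We show that the gradient search of [12] extends to constant degree-$d$ rank, and we determine its optimal dependence on the accuracy.

### 1.1 Model and Assumptions

Let $n\ge2$ and $0<\epsilon\le1$. We minimize a continuous quasi-concave function $f:\mathbb R^n_+\to\mathbb R_+$ over a compact convex set $P\subset\mathbb R^n_+$. We assume the following on all of $\mathbb R^n_+$.

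**(A1)** $f$ is nondecreasing, and $f(x)<f(y)$ whenever $x_i<y_i$ for all $i$.

**(A2)** For some $c\ge1$, we have $f(\alpha x)\le\alpha^cf(x)$ for all $\alpha\ge1$.

**(A3)** $f$ has degree-$d$ rank at most $k$.

The first two assumptions correspond to those of [12]. For nonconstant polynomials they are automatic (Corollary 3.6). In contrast with [18], quasi-concavity is essential once $d=2$. Indeed, if $A$ is the adjacency matrix of a graph with an edge, then $x^TAx$ satisfies (A1)–(A3). Its minimum over $\{x\in[0,1]^n\mid\sum_ix_i=j\}$ is zero exactly when the graph has an independent set of size $j$.

A *normal* at a point $z>0$ is a vector $s\ne0$ such that
$$s^Tw\ge s^Tz\quad\text{for all } w\in\mathbb R^n_+ \text{ with } f(w)\ge f(z). \tag{1.1}$$
By (A1), $z$ lies on the boundary of its upper level set, so a normal exists, and every normal is nonnegative. A nonzero gradient is a normal, but we do not assume differentiability.

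The algorithm knows $k,d,c$ and can obtain values and normals of $f$. It does not need $g$ or the $h_j$. Given $s\ge0$, an oracle returns an extreme point of $P$ minimizing $s^Tx$. We are also given numbers $0<\ell\le u$, and we put $R=u/\ell$. A point is *admissible* if its nonzero coordinates lie in $[\ell,u]$. For 0-1 problems $R=1$. For a rational polytope, all vertices are admissible with $\log R$ polynomial in the input size.

The idea is as follows. If $x$ is optimal, then a normal at any point $y$ slightly above $x$ is a good linear objective. For smooth $g$, whether the gradient at $y$ is good depends only on the $2k$ numbers $h_j(y)$ and $\nabla h_j(y)^T(y-x)$. We show that for some such $y$, a sparse point gives the same $2k$ numbers. We need exact equality here, because we have no bound on the sensitivity of $g$. The algorithm then tries all sparse points.

**Outline.** Section 2 proves the Carathéodory theorem. Section 3 gives the algorithm, Section 4 the lower bounds, and Section 5 combinatorial applications.

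## 2 A Carathéodory Theorem for Polynomial Maps

Fix $a\in\mathbb R^n_+$ and $r>0$, and let
$$\Omega=\{y\mid y\ge a,\ \|y-a\|_1\le r\}.$$
We write $e_i$ for the unit vectors and $DH$ for the Jacobian matrix of a map $H$. A point is *regular* for $H$ if the rank of $DH$ attains its maximum over $\mathbb R^n$ there.

We use A. A. Markov's inequality [6]: a univariate polynomial of degree at most $L$ that is bounded by $1$ in absolute value on $[0,1]$ has derivative bounded by $2L^2$ there.

**Lemma 2.1** *Let $Q$ be a polynomial of degree at most $L$ with $|Q|\le1$ on $\Omega$, and let $\beta=4L^2/r$. Then:*

1. *$|Q((1-\theta)y+\theta y')-Q(y)|\le2L^2\theta$ for $y,y'\in\Omega$ and $\theta\in[0,1]$.*
2. *Every partial derivative of $Q$ of order $j$ is at most $\beta^j$ in absolute value on $\Omega$.*

*Proof:* Markov's inequality on the segment from $y$ to $y'$ gives the first claim. It also gives $|\nabla Q(y)^T(y'-y)|\le2L^2$. Taking $y'=a+re_i$ and $y'=a$ and subtracting, we get $|\partial_iQ|\le\beta$ on $\Omega$. The second claim follows by induction. ∎

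For a random variable $Y$, write $\|Y\|_{L^2}=(\mathbb EY^2)^{1/2}$.

**Lemma 2.2** *Let $M\ge1$ and $p\in\mathbb R^n_+$ with $\|p\|_1\le M$. Let $z_i$ be independent Poisson variables with means $p_i$, and let $\xi=z-p$. If $|c_{i_1\dots i_j}|\le1$ for all indices, then*
$$\Big\|\sum_{i_1,\dots,i_j}c_{i_1\dots i_j}\,\xi_{i_1}\cdots\xi_{i_j}\Big\|_{L^2}\le2\,j!\,(2\sqrt M)^j .$$

*Proof:* The function $\mathbb Ee^{t\xi_i}=\exp(p_i(e^t-1-t))$ has nonnegative Taylor coefficients. By independence, all mixed moments of $\xi$ are nonnegative. The square of the left side is therefore at most $\mathbb ES^{2j}$, where $S=\sum_i\xi_i$.

Since $e^t-1-t\le t^2$ for $|t|\le1$, we have $\mathbb E\cosh(S/\sqrt M)\le e$. Hence $\mathbb ES^{2j}\le e\,(2j)!\,M^j\le4\,(j!)^2(4M)^j$. ∎

We now round a point of $\Omega$ at random and cancel the error by moving a few coordinates. These coordinates come from a largest Jacobian minor, a device familiar from the work of Nagel, Stein and Wainger [19]. We maximize over the point as well, which removes any need for a bound on the coefficients.

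**Theorem 2.3** *Let $H=(h_1,\dots,h_q)$ consist of polynomials of degree at most $d$ on $\mathbb R^n$, with $q,d\ge1$. Suppose that*
$$M\ge\|a\|_1+r\qquad\text{and}\qquad r\ge2^{10}q^{7/2}d^2\sqrt M. \tag{2.1}$$
*Then there are $z\in\mathbb Z^n_+$ with $\|z\|_1\le2M$ and $y\in\Omega$ such that $H(z)=H(y)$.*

*Moreover, there are an open set $W$ and a smooth vector field $X$ on $W$ with the following properties. Every point of $W$ is regular for each of the maps $(h_1,\dots,h_j)$, $j\le q$. We have $DH\cdot X=0$ on $W$. The trajectory of $X$ from $z$ stays in $\mathbb R^n_+$ up to time one, when it reaches $y$.*

*Proof:* Put $L=qd$ and $\beta=4L^2/r$. Note that (2.1) implies $M\ge1$.

*Step 1: a largest minor.* Scan the rows of $DH$ in order. Keep each row that is linearly independent of the earlier ones over the field of rational functions. Let $G$ be the resulting $\rho\times n$ matrix. Its $\rho\times\rho$ minors have degree at most $L$. They do not all vanish on $\Omega$, which has nonempty interior.

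Choose a minor $J$ and a point $y_0\in\Omega$ that together maximize $|J(y_0)|$. After renumbering the coordinates and scaling a row of $G$, we may assume that $J$ uses columns $1,\dots,\rho$, that $J(y_0)=1$, and that all the minors are bounded by $1$ in absolute value on $\Omega$. If $\rho=0$, we take $J=1$.

Let $W=\{J\ne0\}$. The rows of $G$ are independent at each point of $W$. This gives the regularity claim, and shows that they span the rows of $DH$ there.

For $l\le\rho$, let $J_{l,i}$ be the determinant obtained from $J$ by replacing column $l$ with column $i$ of $G$. Then $|J_{l,i}|\le1$ on $\Omega$. By Cramer's rule, the columns $G_i$ satisfy
$$J\,G_i=\sum_{l\le\rho}J_{l,i}\,G_l . \tag{2.2}$$

*Step 2: room for corrections.* Let
$$\theta=\frac1{8L^2},\qquad T=\frac{\theta r}{2q},\qquad p=(1-\theta)y_0+\theta\Big(a+\frac r{2q}\sum_{l\le\rho}e_l\Big),$$
and let $C=[-T,T]^\rho\times\{0\}^{n-\rho}$. For each $t\in C$ we have $p+t=(1-\theta)y_0+\theta y'$ for some $y'\in\Omega$. By Lemma 2.1,
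$$p+t\in\Omega\quad\text{and}\quad J(p+t)\ge\tfrac34\qquad\text{for all }t\in C. \tag{2.3}$$
Our choices and (2.1) also give
$$q\beta T=\tfrac14,\qquad T\ge64\sqrt{qM},\qquad\kappa:=2\beta\sqrt M\le2^{-7}.$$

*Step 3: rounding.* Since $\|p\|_1\le M$, we can draw $z$ and $\xi=z-p$ as in Lemma 2.2. Put $K_l=\sum_i\xi_iJ_{l,i}$. With maxima over $\tau\in[0,1]$ and $t\in C$, define
$$Y_0=\max|J(p+t+\tau\xi)-J(p+t)|,\qquad Y_l=\max|K_l(p+t+\tau\xi)|\quad(1\le l\le\rho).$$
Every polynomial $Q$ has the finite expansion
$$Q(p+t+\tau\xi)=\sum_{\nu\in\mathbb Z_+^\rho}\ \sum_{j\ge0}\frac{t^\nu\tau^j}{\nu!\,j!}\sum_{i_1,\dots,i_j}\partial^\nu\partial_{i_1}\cdots\partial_{i_j}Q(p)\,\xi_{i_1}\cdots\xi_{i_j}.$$
We apply it to $J$ and to the $J_{l,i}$. By Lemma 2.1, the derivatives shown are bounded by $\beta^{|\nu|+j}$. Also $|t^\nu\tau^j|\le T^{|\nu|}$, and $\sum_\nu(\beta T)^{|\nu|}/\nu!\le e^{1/4}$.

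In $Y_0$ the terms with $j=0$ cancel. In $Y_l$ each term carries one more factor $\xi_i$, summed over $i$. The triangle inequality and Lemma 2.2 now give
$$\|Y_0\|_{L^2}\le2e^{1/4}\sum_{j\ge1}\kappa^j\le\frac1{40},\qquad
\|Y_l\|_{L^2}\le4e^{1/4}\sqrt M\sum_{j\ge0}(j+1)\kappa^j\le6\sqrt M .$$
Thus $\Pr[Y_0>1/4]\le1/100$ and $\Pr[Y_l>T/4]\le9/(64q)$. Since $\mathbb E\|z\|_1\le M$, we also have $\Pr[\|z\|_1>2M]\le1/2$. These probabilities sum to less than one, so we can fix an outcome avoiding all the events. By (2.3), on the compact set $\mathcal T=\{p+t+\tau\xi\mid t\in C,\ \tau\in[0,1]\}$ we then have
$$J\ge\tfrac12\qquad\text{and}\qquad|K_l/J|\le T/2 . \tag{2.4}$$

*Step 4: moving inside a fiber.* On $W$ define
$$X=-\xi+\sum_{l\le\rho}\frac{K_l}{J}\,e_l .$$
By (2.2), $GX=0$, and therefore $DH\cdot X=0$. The trajectory from $z$ has the form
$$w(\sigma)=p+(1-\sigma)\xi+t(\sigma),$$
where $t(0)=0$ and $t(\sigma)$ is supported on the first $\rho$ coordinates. As long as $\sigma\le1$ and $t(\sigma)\in C$, the trajectory lies in $\mathcal T\subset W$, and (2.4) gives $|t_l'(\sigma)|\le T/2$. Hence it exists on all of $[0,1]$, and $\|t(\sigma)\|_\infty\le\sigma T/2$.

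By (2.3), the endpoint $y=p+t(1)$ lies in $\Omega$. For $0<\sigma\le1$,
$$w(\sigma)=(1-\sigma)z+\sigma\big(p+t(\sigma)/\sigma\big)$$
is a convex combination of $z$ and a point of $\Omega$, so it is nonnegative. Finally, $H$ is constant along the trajectory. ∎

The following consequence explains the title of this section.

**Corollary 2.4** *Let $K$ be a polytope of any dimension, $x\in K$ and $0<\delta<1$. Let $H$ consist of $q$ polynomials of degree at most $d$. Then there are a point $y\in(1-\delta)x+\delta K$ and an average $z$ of $O(q^7d^4/\delta^2)$ vertices of $K$, with repetitions allowed, such that $H(z)=H(y)$.*

*Proof:* Let the columns of $V$ be the vertices, and write $x=V\lambda$ for a probability vector $\lambda$. Apply Theorem 2.3 to the $q+1$ polynomials $\mathbf 1^Tw$ and $(\mathbf 1^Tw)^d\,h_j(Vw/\mathbf 1^Tw)$. Use $M=2^{20}(q+1)^7d^4/\delta^2$, $a=(1-\delta)M\lambda$ and $r=\delta M$. The two resulting points have the same positive coordinate sum. Divide them by this sum and apply $V$. ∎

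The order $1/\delta^2$ is necessary. Let $x$ be the center of the standard simplex in $\mathbb R^n$, and let $h(w)=\|w-x\|_2^2$. Then $h\le\delta^2$ on the shrunken simplex, while $h\ge1/m-1/n$ at every point with at most $m$ nonzero coordinates.

## 3 $(1+\epsilon)$-Approximation Algorithm

The algorithm uses a finite set $\Gamma$ of positive numbers, an integer $m$ and a shift $\gamma>0$. A *test point* is a point of the form
$$z=\gamma\mathbf 1+b_1e_{i_1}+\dots+b_je_{i_j},\qquad 0\le j\le m,\quad b_1,\dots,b_j\in\Gamma,$$
where indices may repeat. The shift keeps test points in the interior of the orthant and does not affect their number. Until Section 3.1 we use
$$N=\Big\lceil\frac{2^{34}k^7d^4c^2}{\epsilon^2}\Big\rceil,\qquad m=10N,\qquad
\Gamma=\Big\{2^j\ \Big|\ j\in\mathbb Z,\ \frac{\ell}{4N}\le2^j\le\frac{nu}N\Big\}. \tag{3.1}$$
We have not optimized the constants.

> **Input:** $f$, $P$ and the parameters $\Gamma,m,\gamma$.
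>
> 1. For each test point $z$:
>    - (a) obtain a normal $s$ at $z$;
>    - (b) compute an extreme point $x_z$ of $P$ minimizing $s^Tx$.
> 2. Return a point $x_{\mathcal A}$ with the smallest value of $f$ among the $x_z$.

**Figure 1: Algorithm $\mathcal A$**

The first lemma is the supporting hyperplane argument of [12].

**Lemma 3.1** *If the normal $s$ used at $z$ satisfies $s^Tx<s^Tz$ for some $x\in P$, then $f(x_z)<f(z)$.*

*Proof:* We have $s^Tx_z\le s^Tx<s^Tz$. Now apply (1.1). ∎

The next lemma transfers such an inequality from a point of $\Omega$ to a sparse point.

**Lemma 3.2** *Let $U\supset\mathbb R^n_+$ be open, and let $F:U\to\mathbb R$ be nondecreasing on $\mathbb R^n_+$. Let $H$ consist of $k$ polynomials of degree at most $d$. Suppose each regular point of $H$ in $U$ has a neighborhood on which $F$ is a function of $H$. If (2.1) holds with $q=2k$, then there are $\zeta\in\mathbb Z^n_+$ with $\|\zeta\|_1\le2M$ and $y\in\Omega$ such that:*

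1. *$F(\zeta)=F(y)$.*
2. *If $s^Tw\ge s^T\zeta$ for all $w\in U$ with $F(w)\ge F(\zeta)$, then $s^Ta\le s^T\zeta$.*

*Proof:* Apply Theorem 2.3 to $h_1,\dots,h_k$ followed by the $k$ polynomials $\nabla h_j(w)^T(w-a)$. We obtain an integer point $\zeta$, together with $y$, $W$ and $X$, such that
$$DH(\zeta)(\zeta-a)=DH(y)(y-a). \tag{3.2}$$
All points of $W$ are regular for $H$. So if $H$ is constant along a curve in $W\cap U$, then $F$ is locally constant along it, and hence constant. This proves the first claim.

Let $\Psi$ be the flow of $X$ in $W\cap U$ at time $-1$. It is defined and smooth near $y$. It satisfies $\Psi(y)=\zeta$, $H\circ\Psi=H$ and $F\circ\Psi=F$. Put $v=D\Psi(y)(y-a)$, and let $s$ be as in the second claim. Since $y\ge a$, for small $\sigma\ge0$ we have
$$F\big(\Psi(y+\sigma(y-a))\big)=F(y+\sigma(y-a))\ge F(y)=F(\zeta).$$
Thus $s^T\Psi(y+\sigma(y-a))\ge s^T\zeta$. Differentiating at $\sigma=0$ gives $s^Tv\ge0$.

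Differentiating $H\circ\Psi=H$ gives $DH(\zeta)v=DH(y)(y-a)$. By (3.2), the vector $v-(\zeta-a)$ lies in the kernel of $DH(\zeta)$. By the constant rank theorem, it is the velocity at $\zeta$ of a two-sided curve in $W\cap U$ on which $H$, and therefore $F$, is constant. On this curve $s^Tw$ is minimized at $\zeta$, so $s$ is orthogonal to the velocity. Hence $s^T(\zeta-a)=s^Tv\ge0$. ∎

Quasi-concavity supplies a scaling of the coordinates under which $\Omega$ is large enough.

**Lemma 3.3** *For each admissible $x\in\mathbb R^n_+$ there is a test point $z$ such that $f(z)\le(1+\epsilon)f(x+\gamma\mathbf 1)$ and every normal $s$ at $z$ satisfies $s^Tx<s^Tz$.*

*Proof:* Let $\bar x=x+\gamma\mathbf 1$ and $\delta=\epsilon/(2c)$. Let $\bar s$ be a normal at $(1+\delta)\bar x$, scaled so that $\bar s^T\bar x=1$. For $i$ in the support of $x$, put $\pi_i=\bar s_i+1/(nx_i)$. Then
$$\frac1{nu}\le\pi_i\le\frac2\ell\qquad\text{and}\qquad\sum_i\pi_ix_i\le2 .$$
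Let $b_i$ be the largest power of two not exceeding $1/(N\pi_i)$, and let $a_i=x_i/b_i$. Then $b_i\in\Gamma$ and $a_i\le2N\pi_ix_i$. Outside the support put $b_i=a_i=0$. With $B=\operatorname{diag}(b)$, we have
$$Ba=x,\qquad\|a\|_1\le4N,\qquad\bar s_ib_i\le1/N\ \text{ for all }i .$$

Let $\psi(w)=\gamma\mathbf 1+Bw$, $U=\{w\mid\psi(w)>0\}$ and $F=f\circ\psi$. The function $F$ is nondecreasing. By (A3), it is a function of the polynomials $h_j\circ\psi$. Take $r=\delta N/2$ and $M=5N$. Then $M\ge\|a\|_1+r$ and
$$\frac{r^2}M=\frac{\epsilon^2N}{80c^2}\ge2^{20}(2k)^7d^4 .$$
So Lemma 3.2 applies and gives $\zeta$ and $y$. Since $\|\zeta\|_1\le m$, the point $z=\psi(\zeta)$ is a test point.

We have $\psi(y)=\bar x+B(y-a)$, so $\bar s^T\psi(y)\le1+r/N<1+\delta$. By (1.1) and (A2),
$$f(z)=f(\psi(y))<f((1+\delta)\bar x)\le e^{\epsilon/2}f(\bar x)\le(1+\epsilon)f(\bar x).$$
If $s$ is a normal at $z$, then $Bs$ meets the condition in the second claim of Lemma 3.2. Therefore
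$$s^Tx=(Bs)^Ta\le(Bs)^T\zeta=s^Tz-\gamma\,s^T\mathbf 1<s^Tz .\qquad∎$$

We can now state the main result.

**Theorem 3.4** *Let $f:\mathbb R^n_+\to\mathbb R_+$ be continuous and quasi-concave and satisfy (A1)–(A3). For every $\gamma>0$, Algorithm $\mathcal A$ with the parameters (3.1) solves*
$$(n\log 2R)^{O(k^7d^4c^2/\epsilon^2)}$$
*linear minimization problems, with nonnegative objectives that do not depend on $P$. It returns an extreme point such that*
$$f(x_{\mathcal A})\le(1+\epsilon)f(x+\gamma\mathbf 1)\quad\text{for every admissible }x\in P. \tag{3.3}$$
*In particular:*

1. *If $P$ is a polytope with admissible vertices, then $x_{\mathcal A}$ is a $(1+\epsilon)$-approximation for all sufficiently small $\gamma$.*
2. *If $P\subseteq[\ell,u]^n$, then $x_{\mathcal A}$ is a $(1+\epsilon)^2$-approximation for $\gamma=\epsilon\ell/(2c)$.*

*Proof:* There are at most $(1+n|\Gamma|)^m$ test points, and $|\Gamma|\le\log_2(8nR)$. Lemmas 3.1 and 3.3 give (3.3).

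On a polytope, $f$ attains its minimum at a vertex $x^*$. For small $\gamma$, none of the finitely many vertex values lies in the interval $\big((1+\epsilon)f(x^*),\,(1+\epsilon)f(x^*+\gamma\mathbf 1)\big]$. This proves the first claim. The second follows from $x+\gamma\mathbf 1\le(1+\epsilon/(2c))x$, (A1) and (A2). ∎

Assumption (A3) can be replaced by a bound on the algebraic degree of $f$.

**Proposition 3.5** *Theorem 3.4 holds with $k=d+1$ if, in place of (A3), some nonzero polynomial $Q$ of degree at most $d$ satisfies $Q(x,f(x))=0$ on $\mathbb R^n_+$.*

*Proof:* We only need to verify the hypothesis of Lemma 3.2 for $F=f\circ\psi$. Choose $v>0$ such that $Q(\gamma\mathbf 1+v,\cdot)$ is not the zero polynomial. Expand $Q(\psi(w)+\sigma v,t)$ in powers of $\sigma$, and write its lowest nonzero coefficient as $\sum_{j=0}^dh_j(w)t^j$. Substitute $t=f(\psi(w)+\sigma v)$, divide by that power of $\sigma$, and let $\sigma\downarrow0$. This gives $\sum_jh_j(w)F(w)^j=0$ on $U$.

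Let $H=(h_0,\dots,h_d)$. Near a regular point, the constant rank theorem gives a coordinate box in which the fibers of $H$ are parallel connected slices. On a slice with $H\ne0$, the continuous function $F$ takes finitely many values, so it is constant. The slice with $H=0$, if present, is a limit of other slices, so $F$ is constant on it too. ∎

For polynomials, nonnegativity and quasi-concavity are the only assumptions needed.

**Corollary 3.6** *Fix $d$. There is a PTAS for minimizing a rational polynomial $f$ of degree at most $d$ that is nonnegative and quasi-concave on $\mathbb R^n_+$. The feasible set may be any rational polytope $P\subset\mathbb R^n_+$ whose vertices have a known polynomial bound on their encoding length, and over which a vertex minimizing a nonnegative linear function can be found in polynomial time.*

*Proof:* We may assume that $f$ is not constant. Clearly (A3) holds with $k=1$.

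For $x\ge0$, the polynomial $t\mapsto f(x+te_i)$ is nonnegative for $t\ge0$, so it is constant or tends to $+\infty$. Quasi-concavity then gives $f(x+te_i)\ge f(x)$ for all $t\ge0$. If $f(x)=f(y)$ with $x_i<y_i$ for all $i$, then $f$ is constant on a box and hence everywhere. This proves (A1).

On $[0,1]$, the polynomial $t\mapsto f(tx)$ takes values in $[0,f(x)]$. Markov's inequality, applied after subtracting $f(x)/2$, gives $\nabla f(x)^Tx\le d^2f(x)$. So $\alpha^{-d^2}f(\alpha x)$ is nonincreasing in $\alpha$, which is (A2) with $c=d^2$.

To compute a normal at $z$, take the lowest nonzero coefficient $s$ of $\nabla f(z+\sigma\mathbf 1)$ as a polynomial in $\sigma$. It exists by (A1), and it is a limit of normals at $z+\sigma\mathbf 1$ as $\sigma\downarrow0$. Hence $s^Tw\ge s^Tz$ whenever $f(w)>f(z)$. Applying this to $w+\tau\mathbf 1$ and letting $\tau\downarrow0$ gives (1.1).

Finally, we can compute a number $\mu>0$ of polynomial encoding length that is a lower bound on every positive vertex value of $f$. Choose $\gamma$, also of polynomial length, so that $f(x+\gamma\mathbf 1)<f(x)+\epsilon\mu/2$ on $P$. If the optimum is zero, (3.3) gives $f(x_{\mathcal A})<\mu$, so $f(x_{\mathcal A})=0$. Otherwise the ratio is at most $1+2\epsilon$. ∎

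### 3.1 Homogeneous Polynomials with Nonnegative Coefficients

For this class, which contains the Lorentzian polynomials, a direct argument gives a much smaller exponent. It compares two expectations, as in the analysis of volume sampling [2]. Let $d\ge2$, and replace (3.1) by
$$\eta=\frac\epsilon{8d},\qquad m=d-1+\Big\lceil\frac{4d(d-1)}\epsilon\Big\rceil,\qquad
\Gamma=\Big\{\frac{(1+\eta)^j}m\ \Big|\ j\in\mathbb Z,\ \ell\le(1+\eta)^j\le\frac{4nu}\eta\Big\}.$$

**Theorem 3.7** *Let $f\ne0$ be a homogeneous polynomial of degree $d$ with nonnegative coefficients that is quasi-concave on $\mathbb R^n_+$. With these parameters and with gradients as normals, Algorithm $\mathcal A$ achieves (3.3) by solving $\big((nd/\epsilon)\log2R\big)^{O(d^2/\epsilon)}$ linear minimization problems.*

*Proof:* The count follows from $|\Gamma|=O(\eta^{-1}\log(nR/\eta))$.

On the open orthant, $\phi=f^{1/d}$ is positive, quasi-concave and homogeneous of degree one, and therefore concave. Consequently
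$$\phi(w)\le\nabla\phi(z)^Tw\qquad(z>0,\ w\ge0), \tag{3.4}$$
with equality at $w=z$.

Fix an admissible $x\in P$. Put $\bar x=x+\gamma\mathbf 1$ and $\bar s=\nabla\phi(\bar x)$. For $i$ in the support of $x$, let $\omega_i=\bar s_ix_i/\bar s^Tx$, with $\omega_i=0$ if $\bar s^Tx=0$. Let $b_i$ be the smallest power of $1+\eta$ that is at least $(1+\eta)x_i/(\omega_i+\eta/n)$. Then
$$b_i/m\in\Gamma,\qquad\sum_ix_i/b_i\le1,\qquad\bar s_ib_i\le(1+\eta)^2\,\bar s^Tx .$$
Let $v$ equal $\gamma\mathbf 1+b_ie_i$ with probability $x_i/b_i$, and $\gamma\mathbf 1$ with the remaining probability. Thus $\mathbb Ev=\bar x$. Let $Z_t=v_1+\dots+v_t$ be a sum of independent copies of $v$. Then $Z_m/m$ is always a test point, and (3.4) gives
$$\phi(Z_m)\le\bar s^TZ_m\le m(1+\eta)^2\phi(\bar x). \tag{3.5}$$

Put $A_t=\mathbb Ef(Z_t)$. Expand $f(Z_t)$ multilinearly, and group the terms by the number of distinct samples they contain. This gives
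$$A_t=\sum_{j=1}^dC_j\,t(t-1)\cdots(t-j+1),$$
with $C_j\ge0$ independent of $t$. Hence $A_{m+1}\le\frac{m+1}{m+1-d}A_m$.

The entries of $\nabla f$ are nondecreasing on the orthant. Euler's identity and symmetry therefore give
$$d\,A_{m+1}=(m+1)\,\mathbb E\big[\nabla f(Z_{m+1})^Tv_{m+1}\big]\ge(m+1)\,\mathbb E\big[\nabla f(Z_m)^T\bar x\big].$$
So some outcome $Z$ of $Z_m$ satisfies $\nabla f(Z)^T\bar x\le d\,f(Z)/(m+1-d)$. Equivalently, $\nabla\phi(Z)^T\bar x\le\phi(Z)/(m+1-d)$.

At $z=Z/m$, the gradient of $f$ is a positive multiple of $\nabla\phi(Z)$. By (3.4) and (3.5),
$$\phi(x_z)\le\nabla\phi(Z)^Tx_z\le\nabla\phi(Z)^T\bar x\le(1+\eta)^2\,\frac m{m+1-d}\,\phi(\bar x)\le e^{\epsilon/(2d)}\phi(\bar x).$$
Taking $d$-th powers proves (3.3). ∎

## 4 Lower Bounds

We first show that the exponents are optimal in the oracle model. Let $n$ be even, group the coordinates into pairs, and write $y_i=x_{2i-1}+x_{2i}$. For $c\ge1$ and $d\ge2$, define
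$$f_1(x)=(\|y\|_1-\|y\|_2)^c,\qquad f_2(x)=\sum_{|I|=d}\ \prod_{i\in I}y_i .$$
For $n\ge4$, the function $\|y\|_1-\|y\|_2$ is concave, homogeneous and positive on the open orthant. So $f_1$ satisfies the hypotheses of Theorem 3.4 with two polynomials of degree at most two. The polynomial $f_2$ is Lorentzian [7], so for $n\ge2d$ it satisfies those of Theorem 3.7.

**Theorem 4.1** *Let $\epsilon\le1/16$, and let $n$ be even and sufficiently large in terms of $c,d,\epsilon$. Consider a randomized algorithm that accesses a set $S\subseteq\{0,1\}^n$ only through a linear optimization oracle, and returns a $(1+\epsilon)$-approximate point of $S$ with probability at least $1/2$. In the worst case it makes $n^{\Omega(c^2/\epsilon^2)}$ calls for $f_1$, and $n^{\Omega(d^2/\epsilon)}$ calls for $f_2$.*

*Proof:* Call a pair *full* if $y_i=2$. For an integer $m$, let $S_0$ consist of the 0-1 vectors with $2m$ ones and at most $m/2$ full pairs. For a uniformly random set $T$ of $m$ pairs, let $x_T$ be the indicator of their union. Let $S=S_0\cup\{x_T\}$.

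We first choose $m$ so that $x_T$ is the only $(1+\epsilon)$-approximation. For $f_1$, take $m=\lfloor(c/8\epsilon)^2\rfloor\ge4$. We have $\|y\|_2^2\le3m$ on $S_0$, and $\|y\|_2^2=4m$ at $x_T$. The ratio of the objective values is thus at least
$$\Big(\frac{2m-\sqrt{3m}}{2m-2\sqrt m}\Big)^c>1+\frac c{8\sqrt m}\ge1+\epsilon .$$

For $f_2$, take $m=\lfloor d(d-1)/(8\epsilon)\rfloor\ge d$. A vector with $2m$ ones and $j$ full pairs has value $E_j$, the coefficient of $t^d$ in $(1+2t)^j(1+t)^{2m-2j}$. Since $(1+t)^2=(1+2t)+t^2$, for $j<m$ we get
$$E_j-E_{j+1}\ge2^{d-2}\binom{m-1}{d-2}>\frac{d(d-1)}{4m^2}\,E_m .$$
For $j\le m/2$ it follows that $E_j/E_m>1+d(d-1)/(8m)\ge1+\epsilon$.

Let the oracle return a fixed minimizer over $S_0$ unless $x_T$ is strictly better. Given a linear objective, order the pairs by the cost of their cheaper element, and let $A$ be the first $2m$ pairs. Suppose that $|T\cap A|\le m/2$. Replace each pair of $T\setminus A$ by the cheaper elements of two unused pairs of $A\setminus T$. There are enough such pairs, and the result is a point of $S_0$ that costs no more than $x_T$. So for $n\ge(16m)^2$, a fixed query reveals $x_T$ with probability at most
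$$\Pr\big[|T\cap A|>m/2\big]\le2^m(4m/n)^{m/2}\le n^{-m/4}.$$

Fix the random bits of an algorithm that makes at most $Q$ calls, and run it on $S_0$. Its run on $S$ is the same unless one of these calls reveals $x_T$. Its output on $S_0$ equals $x_T$ with probability at most $n^{-m/4}$. It therefore succeeds with probability at most $(Q+1)n^{-m/4}$, which forces $Q\ge n^{m/4}/2-1$. ∎

The same dependence on $\epsilon$ appears for explicit inputs. Consider 3-CNF formulas with $C$ clauses, in which each variable occurs in at most $\Delta$ clauses. The *gap problem* is to distinguish satisfiable formulas from those in which every assignment violates at least $\lambda C$ clauses. It is NP-hard for suitable constants $\Delta$ and $\lambda>0$ [1, 21]. The Gap Exponential Time Hypothesis (Gap-ETH) [11, 17], combined with the linear-size degree reduction of [21], states that for suitable constants $\Delta$ and $\lambda,\alpha>0$ it cannot be solved in time $O(2^{\alpha C})$.

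**Theorem 4.2** *Consider minimization over the $s$-$t$ paths of a graph with $n$ edges, formed by bundles of parallel edges in series. Let the objective be either*

*(a) a quadratic form with nonnegative coefficients that is quasi-concave on $\mathbb R^n_+$, or*

*(b) a function $a^Tx-\|Bx\|_2$ that is positive on $\mathbb R^n_+\setminus\{0\}$.*

*Neither problem has an FPTAS unless P = NP. Under Gap-ETH, for no function $F$ is there an approximation scheme that runs in time $F(\epsilon)\,|I|^{o(1/\epsilon)}$ for (a), or $F(\epsilon)\,|I|^{o(1/\epsilon^2)}$ for (b), where $|I|$ is the input size.*

*Proof:* Split the clauses into $m\le C$ nonempty groups of size at most $2C/m$, and make one bundle for each group. An edge of a bundle selects, for every clause of the group, a satisfying assignment to the variables of that clause. These selections need not agree with each other. Thus $n\le m\,7^{2C/m}$.

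Let $B_{v,e}$ be the number of times edge $e$ sets variable $v$ to true, minus the number of times it sets $v$ to false. Each column of $B$ has squared norm at most $6\Delta C/m$. Let $L=\lfloor\sqrt{6\Delta C/m}\rfloor+1$. We use the objectives
$$(L\mathbf 1^Tx)^2-\|Bx\|_2^2\qquad\text{and}\qquad L\mathbf 1^Tx-\|Bx\|_2 .$$
The second is of type (b). The first has positive coefficients by Cauchy–Schwarz. It is quasi-concave because $\sqrt{t^2-\|w\|_2^2}$ is concave on $\{t\ge\|w\|_2\}$.

Let $o_v$ be the number of clauses containing $v$, and let $V=\sum_vo_v^2\le3\Delta C$. If the formula is satisfiable, some path has $\|Bx\|_2^2=V$. In the other case, every path gives both values to at least $\lambda C/\Delta$ variables. Each of these contributes at most $(o_v-2)^2\le o_v^2-4$, so $\|Bx\|_2^2\le V-4\lambda C/\Delta$.

Every path has $L\mathbf 1^Tx=Lm=O(\sqrt{Cm})$. The two cases therefore differ by a factor $1+\Omega(1/m)$ for the first objective, and $1+\Omega(1/\sqrt m)$ for the second. Taking $m=C$ rules out an FPTAS. A scheme with one of the stated running times would solve the gap problem with exponent $o(m)$ on inputs of size $2^{O(C/m)}\operatorname{poly}(C)$. For a large enough constant $m$, this contradicts Gap-ETH. ∎

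## 5 Applications to 0-1 Combinatorial Problems

Let $S\subseteq\{0,1\}^n$ and $P=\operatorname{conv}(S)$, so that $R=1$. There are finitely many such sets, so one value of $\gamma$ in Theorem 3.4 serves for all of them. As in Nikolova's work on mean-risk objectives [20], approximate linear optimization is enough.

**Corollary 5.1** *Let $f$ be as in Theorem 3.4. There is a list of $n^{O(k^7d^4c^2/\epsilon^2)}$ nonnegative linear objectives, depending only on $f$ and $\epsilon$, with the following property. For every nonempty $S\subseteq\{0,1\}^n$ and every $\alpha\ge1$, if each listed objective is minimized over $S$ within a factor $\alpha$, then one of the solutions minimizes $f$ over $S$ within a factor $(1+\epsilon)\alpha^c$, provided the optimum is positive. For $\alpha=1$ this proviso is not needed.*

*Proof:* Run the algorithm with accuracy $\epsilon/3$. Choose $\gamma$ small enough for the first claim of Theorem 3.4 to hold for all $S$. This settles the case $\alpha=1$. Decrease $\gamma$ further so that $f(x+\gamma\mathbf 1)\le(1+\epsilon/3)f(x)$ for all 0-1 vectors $x$ with $f(x)>0$.

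Let $x$ be optimal, and take $z$ and $s$ from Lemma 3.3. An $\alpha$-approximate minimizer $\hat x$ satisfies $s^T(\hat x/\alpha)\le s^Tx<s^Tz$. Hence
$$f(\hat x)\le\alpha^cf(\hat x/\alpha)\le\alpha^cf(z)\le(1+\epsilon)\alpha^cf(x).\qquad∎$$

Now let $S$ be the set of spanning trees, perfect matchings, $s$-$t$ paths or $s$-$t$ cuts of a graph. Nonnegative linear objectives can be minimized exactly over each of these sets.

1. **Quadratic costs.** There is a PTAS for minimizing $x^TQx$ whenever $Q$ is symmetric, nonnegative and has one positive eigenvalue. The minimum product problems of [12, 16] are the case $Q=ab^T+ba^T$. Another case is $\sum_{e,e'\in X}\|p_e-p_{e'}\|_1$, where $X\in S$ and the edges carry feature vectors $p_e$ of any dimension. Here the form is nonpositive on the hyperplane $\mathbf 1^Tx=0$ [23], so it has at most one positive eigenvalue. By Theorem 3.7, $(n/\epsilon)^{O(1/\epsilon)}$ linear problems suffice.

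2. **Minimum volume.** Suppose each edge carries a rational polytope $K_e\subset\mathbb R^d$, with $d$ fixed. For instance, $K_e$ may be the set of errors that can arise on that edge. There is a PTAS for minimizing the volume of the accumulated set $\sum_{e\in X}K_e$.

3. **Optimistic costs.** Suppose the edge costs have means $a_e$ and an arbitrary covariance matrix $\Sigma$. Let $\lambda\ge0$ satisfy $a_e>\lambda\sqrt{\Sigma_{ee}}$ for all $e$. Theorem 3.4 applies to the lower confidence bound $a^Tx-\lambda\sqrt{x^T\Sigma x}$, with $k=d=2$ and $c=1$. The guarantee is relative even when the two terms nearly cancel.

Theorem 3.4 also covers sums, minima and Cobb–Douglas products of a constant number of concave functions that satisfy its hypotheses.

## 6 Conclusions

For increasing quasi-concave objectives of bounded growth on the orthant, gradient search does not need a low-dimensional image of the feasible set. It is enough that the objective depend on a few polynomials of low degree. The price is that the scheme is no longer fully polynomial, and Section 4 shows that this cannot be avoided. For constant linear rank, the schemes of [12, 18] remain faster.

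For fixed $k,d\ge2$ and large $n$, the worst-case number of linear problems needed over 0-1 sets is $n^{\Theta(c^2/\epsilon^2)}$. For quasi-concave homogeneous polynomials of degree $d$ with nonnegative coefficients it is $n^{\Theta(d^2/\epsilon)}$. We have not determined the best dependence on $k$ and $d$ in Theorem 3.4, and any improvement to Theorem 2.3 would carry over directly.
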